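# Guillotine Cutting Is PSPACE-Complete for a Constant Number of Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenbrand and Shmonin derived an NP certificate for one-dimensional cutting stock from a Carathéodory bound for integer cones. We show that the two-dimensional guillotine problem of Gilmore and Gomory has no such certificate unless NP = PSPACE. With all numbers in binary, it is PSPACE-complete to decide whether one rectangle can be divided by guillotine cuts, without waste, into rectangles of given types. This holds even if the number of types is bounded by a large absolute constant. For a sufficiently large fixed number of types, guillotine cutting stock is polynomial with two stages of cuts, NP-complete with any fixed number $k\ge 3$ of stages, and PSPACE-complete with unlimited stages. We also construct instances with a constant number of types whose optimal solutions need linearly many patterns and exponentially many stages.

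**Keywords:** Cutting Stock; Guillotine Cuts; Integer Cone; High Multiplicity; PSPACE-Completeness

## 1 Introduction

A *guillotine cut* divides a rectangle into two rectangles. Suppose we are given a *plate* $W\times H$ and $d$ *item types* $w_i\times h_i$, all with positive integer sides. A *cutting* is a binary tree of guillotine cuts whose root is the plate. Its nodes are called *pieces*. Each leaf is either an *item*, which has exactly the size of its type, or *waste*. We assume that cuts are made at integer positions, since rounding all positions down preserves the items.

A cutting has *at most $k$ stages* if its cuts can be given numbers in $\{1,\dots,k\}$, odd for horizontal and even for vertical cuts, that do not decrease on any path from the root. Its *pattern* is the vector $x\in\mathbb Z^d_{\ge0}$ that counts the items of each type. Let $X_k$ be the set of patterns of cuttings with at most $k$ stages, where $k=\infty$ is allowed. The *guillotine cutting stock problem* of Gilmore and Gomory [5] with demand $b\in\mathbb Z^d_{\ge0}$ is

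$$\min\Big\{\sum_{x\in X_k}\lambda_x \;\Big|\; \sum_{x\in X_k}\lambda_x x=b,\ \lambda\ge 0\text{ integer}\Big\}.\tag{1}$$

Its decision version asks whether the minimum is at most a given number $m$. All numbers are encoded in binary unless stated otherwise.

For $y\in\mathbb Z^n_{\ge0}$ put $\mathrm{size}(y)=\sum_i\log_2(y_i+1)$. Eisenbrand and Shmonin [3, Theorem 1(i)] proved the following *Carathéodory bound*. If $y$ is a nonnegative integer combination of vectors from a finite set $X\subset\mathbb Z^n_{\ge0}$, then it is such a combination of at most $\mathrm{size}(y)$ of them. They concluded that one-dimensional cutting stock has an optimal solution with at most $2\,\mathrm{size}(b)$ patterns, and hence lies in NP. They also showed that $2^d$ patterns suffice, and pointed to the question of polynomial solvability for fixed $d$. Goemans and Rothvoss [7] answered it in the affirmative.

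How much of this survives in two dimensions? The bound $2\,\mathrm{size}(b)$ holds for (1) with the same proof. In one dimension, however, a pattern is verified by evaluating one inequality. In two dimensions one has to certify that a cutting exists, and a cutting may have exponentially many pieces. Our first theorem shows that no choice of encoding removes this difficulty, unless NP = PSPACE. It involves a single plate and no demands.

**Theorem 1.** *There is a constant $d_0$ such that it is PSPACE-complete to decide whether a given plate has a cutting without waste into items of at most $d_0$ given types. The same holds if the cutting must have at most $k$ stages, where $k$ is given in unary.*

In particular, the unconstrained guillotine knapsack problem [6] is PSPACE-hard, even if profits equal areas. The second theorem determines the complexity of (1) for each number of stages, once the fixed number of types is large enough.

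**Theorem 2.** *The following holds for the decision version of* (1).

*(i) For $k\le2$ and fixed $d$, it can be solved in polynomial time.*

*(ii) For every fixed finite $k\ge3$, it is in NP. It is NP-complete already for $d\le21$ and $m=2$.*

*(iii) If $k=\infty$, or if $k$ is given in unary, it is in PSPACE. It is PSPACE-complete already for $d\le d_0+3$.*

The contribution lies in the hardness statements. Part (i) is a direct consequence of [7], membership in NP follows by iterating [3], and membership in PSPACE is a standard argument. The constant $d_0$ comes from a fixed Turing machine, and we have not tried to make it small. The hardness statements persist if items may be turned by $90^\circ$: after multiplying all heights by $W+1$, no turned item fits on the plate.

As applications, we show that the linear relaxation of (1) is PSPACE-hard for $k=\infty$, and that the bound $2^d$ has no analogue for this problem. The latter result needs no complexity assumption.

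### Related work

The dynamic program of Gilmore and Gomory [6] solves the single-plate problem in time polynomial in $d$, $W$ and $H$. Binary encoding is therefore essential in Theorem 1. Furini, Malaguti and Thomopulos [4] gave integer programs of pseudopolynomial size for guillotine problems; see [8] for a survey. For variable $d$, NP-hardness is inherited from one dimension, and we know of no earlier hardness result beyond NP for these guillotine problems. For one item type that may be turned, an optimal guillotine pattern can be found in polynomial time [18]. Pak and Yang [15] proved NP-completeness of tiling with a fixed set of rectangles, where the instance is encoded in the shape of a simply connected region.

In one dimension, cutting stock is now known to be fixed-parameter tractable in $d$ [10, 11], and $2^{\Omega(d)}$ patterns can be necessary [9]. With an unbounded number of stock lengths, it is NP-hard for eight item types [12].

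Three classical ideas enter our proofs. The first is Dehn's treatment of side lengths as vectors, with the resulting bilinear area invariant [2]. The second is the storage of a tape in counters [14]. The third is the encoding of several equations in the digits of one, which is also used in [9, 12].

## 2 Proofs of the theorems

The height of a piece will store a configuration of a machine. Cutting off horizontal strips changes the configuration, and cutting off a vertical strip tests it. A vertical cut hands the same height to both parts, which provides universal branching. The width forces these operations to take turns. The main task is to show that every cutting without waste contains a computation.

A *machine* has a finite set $Q$ of states, two distinct states $q_0,q_1\in Q$, and a finite set $C$ of counters. Each state $q$ comes with

- a set $Z_q\subseteq C$;
- vectors $\delta_q,\rho_q\in\mathbb Z^C$, where $\rho_q$ is zero or has a component $\pm1$, and $\rho_{q_0}=0$;
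- a family of nonempty subsets of $Q\setminus\{q\}$, called the *moves* of $q$.

A *configuration* is a pair $(q,c)$ such that $c\in\mathbb Z^C_{\ge0}$ vanishes on $Z_q$. An *accepting tree* is a finite rooted tree labelled with configurations as follows. Every leaf has label $(q_1,0)$. For every inner node $(q,c)$ there is a move $S$ of $q$ such that the children have the labels

$$(p,\;c+\delta_p+\nu_p\rho_p),\qquad p\in S,\tag{2}$$

for some *multipliers* $\nu_p\in\mathbb Z_{\ge0}$.

**Lemma 3.** *There is a fixed machine with the following property. From a quantified Boolean formula one can compute in polynomial time a vector $c^0\in\mathbb Z^C_{\ge0}$ and positive integers $\ell,M,D$, with $D$ in unary, such that:*

*(a) If the formula is true, there is an accepting tree with root $(q_0,c^0)$, exactly $\ell$ leaves, depth at most $D$ and multipliers at most $M$.*

*(b) If it is false, no accepting tree has root $(q_0,c^0)$.*

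*Proof.* Fix a one-tape alternating Turing machine [1] that assigns the variables of a prenex formula in order, branching existentially or universally, and then evaluates the formula deterministically. It runs in polynomial time. If there are $n$ universal quantifiers, its accepting computation trees have exactly $\ell=2^n$ leaves.

Let the tape alphabet be $\{0,\dots,B-1\}$, with blank $0$. Keep the scanned symbol in the state. Store the tape to the left and to the right of the head as stacks of base-$B$ digits in counters $1$ and $2$. Counter $3$ is zero between operations. To push the digit $a$ on counter $i$, or to pop it, enter a state with $Z=\{i\}$ and

$$(\delta,\rho)=(ae_3,\;Be_3-e_i)\qquad\text{or}\qquad(\delta,\rho)=(-ae_i,\;e_3-Be_i),$$

respectively, where $e_j$ denotes a unit vector. The zero test determines the multiplier, and the second state can be entered only if $a$ is the last digit. Then enter a state with $\delta=0$, $\rho=e_i-e_3$ and $Z=\{3\}$, which returns the result to counter $i$.

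A step of the Turing machine is one push and one pop. An existential choice, including the guess of a popped digit, is a choice among one-element moves. A universal choice is a move consisting of two new states. On acceptance, states with $\rho=-e_i$ and $Z=\{i\}$ clear the counters and lead to $q_1$. The vector $c^0$ encodes the input tape. The depth of the tree and the number of digits of each multiplier are bounded by a fixed polynomial in the input length, which gives $D$ and $M$. □

Now fix a machine, a vector $c^0\in\mathbb Z^C_{\ge0}$, and integers $\ell\ge1$ and $T\ge8$. We first work with rectangles $u\times v$ whose width $u$ and height $v$ are vectors in $\mathbb Z^I$. Here $I$ is the disjoint union of $Q$, $C$ and two further coordinates $\mathsf t$ (time) and $\mathsf f$ (fuel). Put $\tau=e_{\mathsf t}-e_{\mathsf f}$, and for $p\in Q$ let

$$\Gamma_p=\{\tau,\ \tau-\rho_p\}\cup\{\tau+e_q-e_p-\delta_p\mid q\in Q\setminus\{p\}\}.$$

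There are three kinds of item types.

- The *row types* are $e_j\times g$, for $p\in Q$, $g\in\Gamma_p$ and $j\in\{p,\mathsf t,\mathsf f\}$.
- The *column types* are $\tau\times e_j$ for $j\in I$, and
$$\Big(\tau+e_q-\sum_{p\in S}e_p\Big)\times e_j\tag{3}$$
for each state $q$, each move $S$ of $q$, and $j\in\{q,\mathsf t,\mathsf f\}\cup(C\setminus Z_q)$.
- The *terminal type* is $(e_{q_1}+Te_{\mathsf f})\times(e_{q_1}+Te_{\mathsf f})$.

The plate is

$$(e_{q_0}+\ell Te_{\mathsf t})\times(e_{q_0}+c^0+Te_{\mathsf t}).$$

The number of types depends only on the machine.

A *formal cutting* is a binary tree of such rectangles whose root is the plate and whose leaves are items of the above types. A vertical cut splits $(u'+u'')\times v$ into $u'\times v$ and $u''\times v$, and a horizontal cut splits the height in the same way. Stages are defined as before.

**Lemma 4.** *Suppose there is an accepting tree with root $(q_0,c^0)$, exactly $\ell$ leaves, depth at most $D$ and multipliers at most $M$. If $T\ge D(M+1)$, then there is a formal cutting with at most $2D+2$ stages.*

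*Proof.* Let $a$ be a node with label $(q,c)$ whose subtree has $\ell_a$ leaves, $i_a$ inner nodes and depth $D_a$. Put $t_a=(M+1)D_a$, except that $t_a=T$ at the root. Define

$$u_a=e_q+\ell_aTe_{\mathsf f}+i_a\tau,\qquad v_a=e_q+c+Te_{\mathsf f}+t_a\tau .$$

Both vectors are nonnegative, because $i_a\le\ell_aD$ and $t_a\le T$. We assemble $u_a\times v_a$ from items, working up from the leaves. At a leaf it is the terminal type.

Let $a$ be an inner node with move $S$, and let $a'$ be its child with state $p$ and multiplier $\nu$. By (2),

$$v_a-v_{a'}=(\tau+e_q-e_p-\delta_p)+\nu(\tau-\rho_p)+(t_a-t_{a'}-\nu-1)\tau,$$

which is a sum of elements of $\Gamma_p$. The width $u_{a'}$ is a sum of copies of $e_p,e_{\mathsf t},e_{\mathsf f}$. Hence a grid of row items extends $u_{a'}\times v_{a'}$ to $u_{a'}\times v_a$.

Place these rectangles side by side for all children. Since $c$ vanishes on $Z_q$, the items (3) can be stacked to a column of height $v_a$. Adding this column gives $u_a\times v_a$. At the root, add $\ell T-i_a$ columns of width $\tau$ to obtain the plate.

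For an inner node at distance $j$ from the root, the cuts just described can be made in stages $2j+2$, $2j+3$ and $2j+4$. This proves the bound on the stages. □

For $v\in\mathbb Z^I$, let $\bar v$ be its restriction to $Q\cup C$, and put

$$\sigma(v)=\sum_{q\in Q}v_q,\qquad \mu(v)=v_{\mathsf t}+v_{\mathsf f}.$$

**Lemma 5.** *If there is a formal cutting with at most $k$ stages, then there is an accepting tree with root $(q_0,c^0)$ and depth at most $k$. Moreover, for each label $(q,c)$ of this tree, some piece has a height $v$ with $\bar v=e_q+c$.*

*Proof.* Two facts follow by induction on the cutting. First, if a piece $P$ contains a piece $P'$, then the width of $P$ is the width of $P'$ plus a sum of widths of items in $P$, and likewise for heights. Second, if a piece $u\times v$ consists of the items $u^i\times v^i$, then Dehn's identity holds:

$$uv^{\top}=\sum_i u^i(v^i)^{\top}.\tag{4}$$

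Call a piece *live* if it contains a terminal item, and *dead* otherwise. A *row block* is a piece with only row items, and a *column block* is one with only column items. By the first fact,

$$\begin{aligned}
&u\ge0,\quad v_{\mathsf f}<0,\quad \mu(v)=0 &&\text{for a row block }u\times v,\\
&v\ge0,\quad u_{\mathsf f}<0,\quad \mu(u)=0 &&\text{for a column block }u\times v.
\end{aligned}$$

Thus a row block and a column block agree neither in width nor in height, and they cannot be the two parts of a cut. By induction, every dead piece is a row block or a column block. In particular, the plate is live.

The function $\mu$ is nonnegative on all item sides and positive on those of the terminal type. So it is positive on both sides of a live piece. The function $\sigma$ is nonnegative on all item heights and equals $1$ on the heights of the terminal type and of the plate. So it equals $1$ on the height of every live piece. For a live piece $u\times v$ we conclude:

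(A) If it is cut horizontally, then exactly one part is live and the other is a row block. In particular, $u\ge0$.

(B) Every dead piece of height $v$ is a column block. If there is one, then $v\ge0$, so $\bar v=e_q+c$ for some $q\in Q$ and $c\in\mathbb Z^C_{\ge0}$.

*Claim.* Let $u\times v$ be a live piece with $u\ge0$, and let $p$ be a state with $u_p>0$. Then there is an accepting tree with a root $(p,c')$ such that

$$\bar v\in e_p+c'+\mathrm{cone}\{\bar g\mid g\in\Gamma_p\}.\tag{5}$$

Here cone denotes the set of nonnegative real combinations. We use induction on the number of items in the piece.

*Case 1: the piece is a terminal item.* Then $p=q_1$, and the single node $(q_1,0)$ suffices.

*Case 2: the piece is cut horizontally.* By (A), the parts are a live piece $u\times v'$ and a row block $u\times v''$. Row $p$ of (4), applied to the block, says that $u_pv''$ is the sum of the heights of its items of width $e_p$. These heights lie in $\Gamma_p$. Thus $v''\in\mathrm{cone}(\Gamma_p)$, and the tree for $u\times v'$ also serves for $u\times v$.

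*Case 3: the piece is cut vertically.* Follow the vertical cuts until each part is an item or is cut horizontally. All parts have height $v$. A live part is a terminal item or falls under (A), so its width is nonnegative and the induction hypothesis applies to it.

Let $z$ be the total width of the dead parts. If $z_p\le0$, then some live part has a width with positive $p$-component, and we take its tree.

Suppose that $z_p>0$. By (B), the dead parts are column blocks and $\bar v=e_q+c$. Add up their identities (4). Column $q$ of the result expresses $z$ as the sum of the widths of their items of height $e_q$. Each of these widths is $\tau$ or belongs to a move of $q$ as in (3). Since $z_p>0$, we have $p=q$, and some move $S$ of $q$ occurs.

Let $j\in Z_q$. Entry $(q,j)$ of the same identity expresses $z_qc_j$ as the sum of the $q$-components of the widths of the items of height $e_j$. No such item belongs to a move of $q$, so none of these components is positive. Hence $c_j=0$, and $(q,c)$ is a configuration.

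Now let $r\in S$. Then $z_r<0$, while $u_r\ge0$. So some live part has a width with positive $r$-component. By induction, there is an accepting tree with a root $(r,c')$ such that

$$e_q+c=e_r+c'-\nu\rho_r+\sum_{q'\ne r}\kappa_{q'}(e_{q'}-e_r-\delta_r)$$

for some real numbers $\nu,\kappa_{q'}\ge0$. As $q\ne r$, the state coordinates give $\kappa_q=1$ and $\kappa_{q'}=0$ for all other $q'$. Therefore $c'=c+\delta_r+\nu\rho_r$. If $\rho_r\neq0$, its component $\pm1$ forces $\nu$ to be an integer. Otherwise we may take $\nu=0$. Joining these trees, for all $r\in S$, under a new root $(q,c)$ gives an accepting tree that satisfies (5). The claim follows.

Apply the claim to the plate with $p=q_0$. The state coordinates in (5) show that no vector $e_q-e_{q_0}-\delta_{q_0}$ is used. Since $\rho_{q_0}=0$, the root is $(q_0,c^0)$.

Nodes are created only in Cases 1 and 3, and each label is read from the height of a piece. The vertical cuts that create an inner node are separated by a horizontal cut from those that create any inner child. Hence the stage numbers increase strictly along the inner nodes of a path, and the depth is at most $k$. □

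**Lemma 6.** *For a fixed machine, one can compute in polynomial time a linear map $\varphi:\mathbb Z^I\to\mathbb Z$ with the following properties. It turns the sides of the plate and of the types into positive integers $W,H,w_i,h_i$ with $O(\log(\ell T+\|c^0\|_\infty))$ bits, and $3w_i<W$ for all $i$. The cuttings of $W\times H$ without waste are exactly the images of formal cuttings, and distinct sides of pieces have distinct images.*

*Proof.* Let $\psi(v)=Kv_{\mathsf t}+\sum_{j\in I}v_j$. Choose the integer $K\ge8$, depending only on the machine, so that $1\le\psi\le2K$ on the sides of all row and column types. Let $B$ be the maximum of $\|v\|_\infty$ and $\psi(v)$ over the sides $v$ of all types and of the plate. Identify $I$ with $\{1,\dots,n\}$, and put

$$R=8B^2,\qquad \varphi(v)=\psi(v)R^n+\sum_{j=1}^n v_jR^{j-1}.$$

For each of these sides, $|\varphi(v)/R^n-\psi(v)|\le1/2$. This gives positivity and the bound on the number of bits. It also gives $3w_i<W$, because $\psi$ is at most $\max\{2K,T+1\}$ on item widths and exceeds $T(K+1)$ on the width of the plate. The image of a formal cutting is thus a cutting without waste.

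For the converse, consider a sum of item sides whose image is at most $\max\{W,H\}$. It has at most $2B+1$ terms, so its components have absolute value at most $3B^2<R/2$. The map $\varphi$ is injective on vectors with such components, as one sees from the first nonzero component of a difference.

Given a cutting without waste, assign vector sides to its pieces from the leaves upward. At each cut, the two parts share a side as integers, and by injectivity they share it as vectors. For the same reason, the root receives the sides of the formal plate. □

*Proof of Theorem 1.* Deciding the truth of a quantified Boolean formula is PSPACE-complete [17]. Apply Lemma 3, put $T=\max\{8,D(M+1)\}$, and form the instance of Lemma 6. Its number of types is bounded by a constant $d_0$. If the formula is true, Lemma 4 gives a cutting without waste and with at most $2D+2$ stages. If it is false, Lemma 5 shows that there is no cutting without waste at all. This proves both hardness statements.

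For membership, guess a cutting piece by piece, together with stage numbers if $k$ is finite. After each cut, put the part of larger area on a stack and continue with the other one. At a leaf, check that it is an item and take the next piece from the stack. When the stack holds $j$ pieces, the current piece has area at most $WH/2^j$, so $j\le\log_2(WH)$. The procedure uses polynomial space, and nondeterministic polynomial space equals PSPACE [16]. □

To pass to cutting stock we must prescribe demands, although the pattern of the cutting depends on a computation that we cannot carry out. The next lemma lets additional plates absorb the unused items in such a way that only their total area matters.

**Lemma 7.** *Let a plate and $d$ types with $3w_i<W$ and $h_i\le H$ be given. One can compute in polynomial time an integer $m$ and an instance of* (1) *with $d+3$ types and a plate of area $F$ such that:*

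*(a) If the given plate has a cutting without waste and with at most $k$ stages, where $k\ge5$, then* (1) *has a solution of value $m$.*

*(b) If it has no cutting without waste, then every nonnegative real solution of the equations in* (1) *has value at least $m+1/F$, even for $k=\infty$.*

*Proof.* Let $\bar w=\max_i w_i$ and

$$U=WH,\qquad m=dU+1,\qquad A=U\sum_iw_ih_i-WH.$$

The new plate is $W^2\times H$, and the new types are as follows.

| type | size | demand |
|---|---|---|
| old type $i$ | $Ww_i\times h_i$ | $U$ |
| short filler | $(W+1)\times1$ | $A$ |
| long filler | $(2W+1)\times1$ | $dU\bar wH-A$ |
| blocker | $(W^2-\bar w(2W+1))\times H$ | $m-1$ |

All sides are positive, all demands are nonnegative, and the total area demanded is $mF$.

(a) Use the given cutting, stretched horizontally, for one plate. Let $x$ be its pattern, so that $x_i\le U$. On each of the other $dU$ plates, place a blocker and a grid of long fillers with $\bar w$ columns and $H$ rows.

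A corner of this grid with $w_i$ columns and $h_i$ rows can be replaced by one old item of type $i$ and $w_ih_i$ short fillers. The resulting plate can be cut in five stages. Make this replacement on $U-x_i$ plates for each $i$, using each plate at most once. The number of long fillers exchanged for short ones is $\sum_i(U-x_i)w_ih_i=A$, so all demands are met.

(b) Consider a plate without waste and without a blocker. A horizontal line at a non-integer height meets fewer than $W$ fillers. Reducing the widths modulo $W$ shows that this number is divisible by $W$, so it is zero. The plate therefore contains only old items, contrary to the assumption. Hence every pattern without a blocker wastes an area of at least $1$.

By area, a real solution has value at least $m$. Patterns with a blocker have total weight at most $m-1$, so the others have total weight at least $1$. The total waste is then at least $1$, and the value is at least $m+1/F$. □

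With three stages, hardness has a different source. All columns of a strip have the same height, so the number of items in the strip can be a product of two unknowns.

**Lemma 8.** *For instances of* (1) *with at most $21$ types, it is NP-hard to distinguish the case that two plates suffice with $k=3$ from the case that two plates do not suffice with $k=\infty$.*

*Proof.* By Manders and Adleman [13], it is NP-complete to decide, for positive integers $\alpha,\beta,\gamma$, whether

$$\alpha x^2+\beta y=\gamma\tag{6}$$

has a solution in nonnegative integers. Let $P$ be the set of integer points $z=(x,y,f,g,r)$ of the box

$$|x|,|y|,|g|\le\gamma,\qquad 0\le f\le1,\qquad 0\le r\le\gamma$$

for which $(f,g,r)$ is of one of the three kinds

$$(0,0,0),\qquad(0,1,\alpha x),\qquad(1,-x,\beta y).$$

Let $t(z)=x+(2\gamma+1)y$. This number determines $(x,y)$, and its absolute value is at most $R=2\gamma(\gamma+1)$. Put $N=\gamma+1$. We claim that (6) is solvable if and only if the following holds.

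(∗) For some integer $t$, the vector $z^*=(0,0,1,0,\gamma)$ is a sum of $N$ points of $P$ with $t(z)=t$ and $N$ points of $P$ with $t(z)=-t$. Repetitions are allowed.

Given a solution $(x,y)$, take one point of the third kind, $x$ of the second and $N-x-1$ of the first, all beginning with $(x,y)$. Add $N$ points of the first kind beginning with $(-x,-y)$.

Conversely, (∗) involves exactly one point of the third kind. Let it begin with $(x,y)$. Then $y\ge0$, and the number of points of the second kind is $x$, so $x\ge0$. Each of these points begins with $x$ or $-x$, and $r\ge0$ forces $x$. The last coordinate of the sum gives (6).

We now express (∗) as a cutting problem. With $K=(\alpha+\beta)\gamma$, the set $P$ consists of the integer solutions of the ten box inequalities and the nine inequalities

$$\begin{gathered}
-Kf\le g\le1+Kf,\qquad r\le Kg+K^2f,\qquad |r-\alpha x|\le K(1-g)+K^2f,\\
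|g+x|\le K(1-f),\qquad |r-\beta y|\le K(1-f).
\end{gathered}$$

Let $S$ be a positive integer bounding the sum of the 19 slacks on the box. Let $s(z)$ consist of these slacks and a twentieth component that makes their sum equal to $S$. The map $s$ is affine with integer coefficients, and $z$ is an integral affine function of five of the box slacks. Hence $s(P)$ is the set of nonnegative integer solutions of a system $Es=\eta$ of 20 equations, and $t(z)=\omega^\top s(z)+\omega_0$. All these data are integral and of polynomial length. For an integer $\Delta$, put

$$a_i=\Delta^{21}+\sum_{j=1}^{20}\Delta^jE_{ji}+\omega_i,\qquad h_0=S\Delta^{21}+\sum_{j=1}^{20}\Delta^j\eta_j-\omega_0 .$$

Then $a^\top s(z)=h_0+t(z)$ identically in $z$. For a sufficiently large $\Delta$ of polynomial length, all $s\in\mathbb Z^{20}_{\ge0}$ and all integers $t$ with $|t|\le R$ satisfy

$$a^\top s=h_0+t\iff s=s(z)\text{ for some }z\in P\text{ with }t(z)=t.\tag{7}$$

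Indeed, $a_i\ge\Delta^{21}/2$ and $h_0+t\le(S+1)\Delta^{21}$, so the left side implies $\|s\|_1\le2S+2$. The coefficients of $a^\top s-h_0-t$, viewed as a polynomial in $\Delta$, are then smaller than $\Delta$ in absolute value. So they all vanish.

Take the plate $N\times(h_0+R)$. Demand $2R$ items $N\times1$, and $b_i$ items $1\times a_i$ for $i=1,\dots,20$, where $b=2N\,s(z^*/(2N))$. This integer vector is the sum of the vectors $s(z)$ over any $2N$ points with sum $z^*$. If it has a negative component, then (∗) fails and we output a fixed negative instance. Otherwise, since $a^\top b=2Nh_0$, the area demanded is exactly that of two plates.

If two plates suffice, they have no waste, and they contain $R-t$ and $R+t$ items $N\times1$ for some $|t|\le R$. In each unit column, the remaining items have total height $h_0+t$ on the first plate and $h_0-t$ on the second. By (7), the columns give $2N$ points of $P$. Their sum is $z^*$ because $s$ is injective, so (∗) holds.

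Conversely, (∗) describes such columns. The first stage cuts off the items $N\times1$, the second separates the columns, and the third cuts the columns into items. □

*Proof of Theorem 2.* (i) Goemans and Rothvoss [7] proved the following. Given a rational polytope $P$ and a rational polyhedron $P'$ in fixed dimension, one can decide in polynomial time whether $P'$ contains a nonnegative integer combination of integer points of $P$.

For $k=2$, let $P$ consist of the nonnegative vectors $(y_0,\dots,y_d,z,x)\in\mathbb R^{3d+1}$ with

$$\sum_{j=0}^dy_j=1,\quad\sum_{j}h_jz_j\le Hy_0,\quad\sum_iw_ix_i\le W,\quad x_i\le W\!\!\sum_{j\ge1:\,h_j=h_i}\!\!y_j\quad(1\le i\le d).$$

An integer point with $y_0=1$ is a plate that yields $z_j$ strips of height $h_j$ for each $j$. One with $y_j=1$ for some $j\ge1$ is a strip of height $h_j$ that yields the items $x$. Define $P'$ by $y_0\le m$, $x=b$ and $z_j=y_j$ for $j\ge1$. For $k=1$, only items of width $W$ can be cut, and the problem is one-dimensional, so the same theorem applies.

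(ii) Hardness is Lemma 8. For membership, let $L=\mathrm{size}(m,W,H,b)$. A solution with $m'\le m$ plates expresses $(m',b)$ as a sum of vectors $(1,x)$ with $x\in X_k$. By the Carathéodory bound, at most $L$ distinct patterns are needed.

For each such pattern $x\le b$, the first stage expresses $(H,x)$ as a sum of vectors $(h',x')$, one for each strip, recording its height and its items. Again at most $L$ of these vectors suffice, with suitable multiplicities. Repeat the argument for each chosen strip, with widths in place of heights, and continue through all stages.

We obtain at most $L$ trees of depth at most $k$ in which each node has at most $L$ children. The nodes carry sizes and multiplicities, and the leaves are marked as items or waste. For fixed $k$, this certificate can be checked in polynomial time.

(iii) For membership, run the procedure from the proof of Theorem 1 on at most $m$ plates in turn, allowing waste and counting the items. For hardness, take the instances from that proof, delete any type that is higher than the plate, and apply Lemma 7. This works with $k=\infty$ and with $k=\max\{5,2D+2\}$. □

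## 3 Applications

### Integer programming

The formulations for guillotine cutting in [4] have pseudopolynomial size, and the formulation (1) has exponentially many variables. The next corollary rules out an efficiently computable compact formulation, unless NP = PSPACE. It also shows that dropping integrality does not remove the hardness.

**Corollary 9.** *Consider* (1) *with $k=\infty$ and at most $d_0+3$ types, and let $\mathrm{OPT}$ be its optimal value.*

*(i) Unless NP = PSPACE, no polynomial-time algorithm transforms every instance into a mixed integer linear program with the same optimal value.*

*(ii) Computing the optimal value of the linear relaxation of* (1) *is PSPACE-hard.*

*(iii) For every fixed $\varepsilon\in(0,1)$, computing a number between $\mathrm{OPT}$ and $\mathrm{OPT}+\mathrm{OPT}^{1-\varepsilon}$ is PSPACE-hard.*

*Proof.* Part (i) follows from Theorem 2(iii), since mixed integer linear feasibility is in NP. Part (ii) follows from the same reduction, because Lemma 7(b) holds for real solutions.

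For (iii), multiply the demands of Lemma 7 by $\theta=(2mF)^{\lceil1/\varepsilon\rceil}$, a number of polynomial length. In case (a) we have $\mathrm{OPT}\le\theta m$, and hence

$$\mathrm{OPT}+\mathrm{OPT}^{1-\varepsilon}\le\theta m+\frac{\theta}{2F}.$$

In case (b), dividing a solution by $\theta$ shows that $\mathrm{OPT}\ge\theta m+\theta/F$. □

### Patterns and pieces

In one dimension, a constant number of types implies that a constant number of patterns suffices [3]. In two dimensions, the bound $2\,\mathrm{size}(b)$ is tight up to a constant factor even for a constant number of types. Moreover, the certificates in the proof of Theorem 2(ii) list $L^{O(k)}$ pieces, and exponential growth in $k$ is unavoidable for such a list.

**Corollary 10.** *There is a constant $d_1$ such that, for every $n\ge1$, the following instances exist with at most $d_1$ types and encoding length $O(n)$.*

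*(i) A feasible instance of* (1) *with $k=\infty$ in which every optimal solution uses $n$ distinct patterns, each of which requires at least $2^n$ stages.*

*(ii) A plate that can be cut without waste in $O(n)$ stages, and for which every cutting without waste has pieces of at least $2^n$ distinct heights.*

*Proof.* (i) Use a machine with one-element moves and $c^0=(1,0,2^n)$. It first doubles counter 1 any number of times, as in Lemma 3, with counter 2 as scratch space. It then counts counter 1 down to zero in unit steps. For this it uses a state $q$ with moves $\{p\}$ and $\{q'\}$, where $\delta_p=-e_1$, the only move of $p$ is $\{q\}$, and $Z_{q'}=\{1\}$. All other vectors and zero tests of these three states are trivial. Finally it counts counter 3 down in the same way and accepts.

Every accepting tree with root $(q_0,c^0)$ is a path of depth at least $2^n$. It uses the move $\{p\}$ of $q$ exactly $2^j$ times for some $j\ge0$. Each $j<n$ occurs with depth $O(2^n)$ and multipliers at most $2^n$. Apply Lemmas 4 and 6 with $\ell=1$ and a common $T=O(4^n)$. We obtain patterns $x^0,\dots,x^{n-1}$ without waste, where $x^j$ has exactly $2^j$ items of the *marked* type $(\tau+e_q-e_p)\times e_q$.

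By Lemma 5, every cutting without waste needs at least $2^n$ stages. We claim that its number of marked items is a power of two. Applying $\mu$ to both factors in (4) shows that there is exactly one terminal item, so the live pieces form a chain. As all moves have one element, $\sigma$ is nonnegative on item widths, and it equals $1$ on the width of every live piece.

In Case 3 of the proof of Lemma 5, the state coordinates of the width of the only live part therefore form a unit vector. Since $u\ge0$, the dead parts contain at most one item of a type (3) with $j\in Q$. A node is created, with the corresponding move, exactly when there is one. Every column item lies in one of these dead parts. So the number of marked items is the number of uses of the move $\{p\}$ of $q$ in an accepting tree, which proves the claim.

Now put $b=x^0+\dots+x^{n-1}$. By area, the optimal value is $n$, and optimal solutions have no waste. Their marked items express $2^n-1$ as a sum of $n$ powers of two. These powers are distinct, because the binary expansion of $2^n-1$ has $n$ ones.

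(ii) Start with $c^0=(1,0,n)$. While counter 3 is positive, the machine decrements it and branches universally, replacing the value $c_1$ of counter 1 by $2c_1$ in one branch and by $2c_1+1$ in the other. Then it clears counter 1 and accepts.

An accepting tree exists, and every accepting tree has $2^n$ leaves, depth $O(n)$ and at least $2^n$ distinct labels. The multipliers can be taken below $2^{n+1}$. Apply Lemmas 4, 5 and 6 with $\ell=2^n$ and $T=O(n2^n)$. □
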